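\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\lo}{\underline{a}}
\newcommand{\up}{\overline{a}}
\newcommand{\lev}{\operatorname{lev}}

\title{Optimal conditional error functions with hypothesis selection\\ and data dependent conditional power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the conditional error function that minimizes the expected sample size of an adaptive two-stage trial in which hypotheses are selected at the interim analysis and the target conditional power depends on the interim data. Brannath, zur Verth, Dreher and Scharpenberg treated one hypothesis and a constant conditional power, and left both extensions open. We show that familywise error control for all conservative first stage p-values is equivalent to closed testing with non-increasing intersection tests. We then construct the unique optimum for any number of hypotheses, any pre-specified selection rule and any feasible bounds on the sample size, provided that at each interim outcome the conditional power is at most $\Phi(2)\approx0.977$ or the conditional error is capped at $1/2$. For the selection of the better of two treatments we obtain an explicit formula, which strictly improves on every design based on the Dunnett p-value alone. For one hypothesis and a constant conditional power above $\Phi(2)$, the existing formula can miss whole intervals of significance levels. We identify these intervals and find the optimum on them.
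\end{abstract}

\section{Introduction}

A confirmatory trial often has to start before the size of the effect is known, and sometimes before the best dose, population or endpoint is known. An interim analysis can then be used to select hypotheses and to choose the remaining sample size. With the approach of Proschan and Hunsberger \cite{PH}, the second stage is tested at a level given by a conditional error function (CEF) of the first stage data. In combination with closed testing \cite{MPG}, this approach also permits treatment selection; see e.g.\ \cite{Koenig}.

Brannath and Bauer \cite{BB} found the CEF with the smallest expected sample size when the second stage is sized for a given conditional power. Their solution need not be monotone in the first stage p-value. Brannath, zur Verth, Dreher and Scharpenberg \cite{BVDS} showed that this can inflate the type I error rate. Their main result, Theorem~4.1 in \cite{BVDS}, gives the best non-increasing CEF by monotonising a weight function $Q$ with finitely many intervals of increase. It concerns a single hypothesis and a constant conditional power, and it presupposes that a constant in the formula can be calibrated to the level $\alpha$. The authors point out that their method need not be optimal for a data dependent conditional power, and they single out treatment, subgroup and endpoint selection as the leading open question.

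We extend their theorem to selection among any number of hypotheses, a data dependent conditional power, any integrable $Q$ and arbitrary bounds (Theorem~\ref{main}). Optimality holds among all CEFs that control the error rate for conservative p-values, whether monotone or not. We also show that the calibration can fail when the conditional power exceeds $\Phi(2)$, where the problem is no longer convex, and we determine the optimum in this case (Theorem~\ref{gap}).

Designs with selection have been optimized under other criteria. Hampson and Jennison \cite{HJ} maximize power through Bayes decision problems, and Rosenblum, Fang and Liu \cite{RFL} solve a discretized enrichment problem by linear programming. Optimal single-stage multiple tests are derived in \cite{Rosset,HKR}. Our construction of a monotone function from its level sets is taken from isotonic regression. It goes back to Johansen \cite{Joh} and Brunk and Johansen \cite{BJ}; see also \cite{JMZ}. What we add is that the CEF and all its intersection tests form a single monotone function on a suitable ordered set, so that they can be optimized jointly. On an interval, monotonising is known in economics as ironing \cite{Myerson,NS,Toikka}. Its recent extensions by Tokarski \cite{Tokarski} and Augias \cite{Augias} need a pointwise unimodal objective. They do not cover our non-convex case, in which the optimum may fail to minimize any Lagrangian.

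Section~\ref{sec:setting} describes the designs and recalls the known solution, and Section~\ref{sec:valid} characterizes error control. The optimal CEF is constructed in Section~\ref{sec:opt} and compared with existing methods in Section~\ref{sec:ex}. Section~\ref{sec:high} treats the non-convex case, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

\section{Conditional error functions with hypothesis selection}\label{sec:setting}

Let $H_1,\dots,H_m$ be null hypotheses with first stage p-values $p=(p_1,\dots,p_m)\in\,]0,1]^m$. All sets and functions are Borel, and vectors are ordered coordinatewise. The protocol fixes sets $E_i$ and $S_i$. Hypothesis $H_i$ is rejected at the interim analysis if $p\in E_i$, and it is selected for the second stage if $p\in S_i$. The continuation region is $S=\bigcup_i S_i$.

A CEF is a function $A:S\to[0,1]$. A selected hypothesis is rejected if its second stage p-value is at most $A(p)$. If several hypotheses are selected, they are tested at this level in an order fixed at the interim analysis, until the first non-rejection. Given the first stage data, the second stage p-values of true hypotheses are assumed to be uniform or stochastically larger.

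The second stage is sized for the conditional power $cp(p)$ at an effect $\tilde\delta(p)>0$. We assume that $cp$ is bounded away from $0$ and $1$. With a design constant $d$, the sample size is $n_2=d\,\nu\{A(p),p\}/\tilde\delta(p)^2$, where
\[
\nu(u,p)=\{k(p)-\Phi^{-1}(u)\}^2,\qquad k(p)=\Phi^{-1}\{cp(p)\},\qquad 0\le u\le cp(p),
\]
and $\nu(0,p)=\infty$. If $p$ has density $l$, the expected second stage sample size is $d\,N(A)$ with
\[
N(A)=\int_S\nu\{A(p),p\}\,Q(p)\,dp,\qquad Q=l/\tilde\delta^{\,2}.
\]
We only assume that $Q$ is integrable and almost everywhere (a.e.) positive on $S$. Given bounds $0\le\lo\le\up\le cp$, we call $A$ \emph{optimal} if it minimizes $N$ under the constraints
\begin{align*}
&\text{(C1)}\quad \lo(p)\le A(p)\le\up(p)\text{ for all }p\in S,\\
&\text{(C2)}\quad A\text{ is valid at level }\alpha\text{ in the sense of Definition \ref{valid} below.}
\end{align*}
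Bounds on $n_2$ are of the form (C1), because $\nu$ decreases in $u$. We speak of \emph{no further bounds} if $\lo=0$ and $\up=cp$.

With $z=\Phi^{-1}(u)$ and the standard normal density $\varphi$, we have
\[
g(u,p):=-\partial_u\nu(u,p)=\frac{2\{k(p)-z\}}{\varphi(z)},\qquad
\partial_u^2\nu(u,p)=\frac{2[1-z\{k(p)-z\}]}{\varphi(z)^2}.
\]
If $cp(p)\le\Phi(2)$, then $\nu(\cdot,p)$ is strictly convex, and we put $Z(p)=\emptyset$. Otherwise it is strictly concave on the \emph{concave zone}
\[
Z(p)=\,]u_1(p),u_2(p)[\,,\qquad u_{1,2}=\Phi\bigl(k/2\mp\sqrt{k^2/4-1}\bigr),
\]
and strictly convex on either side of it. Note that $1/2<u_1<\Phi(1)<u_2<cp$. We drop the argument $p$ when $cp$ is constant.

For $m=1$ we always take $E_1=\,]0,\alpha_1]$ and $S=\,]\alpha_1,\alpha_0]$, and we write $\lev(A)=\alpha_1+\int_SA(p)\,dp$. Let $W(t)=\int_{\alpha_1}^tQ(p)\,dp$. For an interval $D\subseteq S$, let $\tilde Q_D$ be the left derivative of the least concave majorant of $W$ on the closure of $D$. Then $\tilde Q:=\tilde Q_S$ is the monotonised weight function of \cite{BVDS}. For a constant $cp$, let $\psi(x)$ be the largest minimizer of $\nu(u)+xu$, so that $\psi=g^{-1}$ if $cp\le\Phi(2)$. In this notation the solution in \cite{BVDS} is
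\begin{equation}\label{old}
A(p)=\psi\{\lambda/\tilde Q(p)\},\qquad\text{with $\lambda>0$ such that }\lev(A)=\alpha .
\end{equation}

\section{Requirement of non-increasing intersection tests}\label{sec:valid}

Let $J$ range over the non-empty subsets of $\{1,\dots,m\}$. Put $p_J=(p_i)_{i\in J}$, $E_J=\bigcup_{i\in J}E_i$ and $S_J=\bigcup_{i\in J}S_i$. If $J$ indexes the true hypotheses, the conditional probability of a type I error is at most
\[
e_J(p)=\begin{cases}1&\text{for }p\in E_J,\\ A(p)&\text{for }p\in S_J\setminus E_J,\\ 0&\text{otherwise.}\end{cases}
\]
Let $P_J$ be the least favourable null distribution of $p_J$, which we assume to have a density. It is uniform if $|J|=1$. For comparisons with a common control it is the usual normal copula.

\begin{definition}\label{valid}
A distribution of $p$ is \emph{conservative for $J$} if $\mathbb E\,h(p_J)\le\int h\,dP_J$ for every bounded non-increasing $h$. A CEF is \emph{valid at level $\alpha$} if $\mathbb E\,e_J(p)\le\alpha$ for every $J$ and every distribution that is conservative for $J$.
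\end{definition}

A valid CEF controls the familywise error rate in the strong sense whenever the null p-values are conservative, however the p-values of the false hypotheses behave. For $m=1$ this is the type of protection studied in \cite[Section~3]{BVDS}.

By a \emph{closed test} we mean a CEF $A$ together with non-increasing functions $A_J:\,]0,1]^J\to[0,1]$ such that $A_J(p_J)\ge e_J(p)$ for all $J$ and $p$. It has \emph{level $\alpha$} if
\begin{equation}\label{levels}
\int A_J\,dP_J\le\alpha\qquad\text{for all }J.
\end{equation}
Thus $A_J$ is a CEF for the intersection of the $H_i$, $i\in J$. The next theorem is a monotone analogue of the completeness of closed testing \cite{SF}.

\begin{thm}\label{closed}
A CEF is valid at level $\alpha$ if and only if it belongs to a closed test of level $\alpha$.
\end{thm}

\section{Optimal conditional error functions}\label{sec:opt}

In this section we use two assumptions:
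\begin{align*}
&\text{(A1)}\quad\text{Some $A$ with (C1) and $N(A)<\infty$ is valid at a level smaller than $\alpha$.}\\
&\text{(A2)}\quad[\lo(p),\up(p)]\cap Z(p)=\emptyset\text{ for all }p\in S.
\end{align*}
The first says that early rejection and the lower bound do not use up the whole level. The second holds if, for each $p$, we have $cp(p)\le\Phi(2)$ or $\up(p)\le1/2$.

\subsection{Monotonising level by level}

For each $0<u<1$ we determine separately the set $B$ of interim outcomes that receive a conditional error above $u$. Recall that a lower set contains, with each point, all smaller points. A \emph{$u$-test} $T$ consists of a set $B\subseteq S$ and lower sets $R_J\subseteq\,]0,1]^J$ such that
\[
\{\lo>u\}\subseteq B\subseteq\{\up>u\}\qquad\text{and}\qquad p_J\in R_J\ \text{ for all $J$ and all }p\in E_J\cup(B\cap S_J).
\]
This is a single-stage closed test with rejection regions $R_J$. For a vector $\lambda=(\lambda_J)$ of non-negative constants, its cost is
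\[
F_{u,\lambda}(T)=\sum_J\lambda_JP_J(R_J)+\int_{\{\up>u\}\setminus B}g(u,p)\,Q(p)\,dp .
\]
The first term charges for the type I error spent. The second charges for the saving in sample size that is forgone outside $B$. Lemma~\ref{lattice} in the appendix shows that a $u$-test of minimal cost exists. We choose any one, denote its set $B$ by $B_{u,\lambda}$, and define
\begin{equation}\label{Alam}
A_\lambda(p)=\sup\{u\in\mathbb Q\,\cap\,]0,1[\;:\,p\in B_{u,\lambda}\},\qquad
\Gamma(\lambda)=\int_0^1\min_TF_{u,\lambda}(T)\,du-\alpha\sum_J\lambda_J ,
\end{equation}
with $\sup\emptyset=0$.

\subsection{Optimal conditional error function for several hypotheses}

\begin{thm}\label{main}
Under (A1) an optimal CEF exists. If (A2) holds as well, then $\Gamma$ is concave and attains its maximum. For every maximizer $\lambda$, every optimal CEF equals $A_\lambda$ a.e. Hence
\[
N(\up)+\Gamma(\lambda)=N(A_\lambda)<N(A)
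\]
for every $A$ that satisfies (C1) and (C2) and is not a.e.\ equal to $A_\lambda$.
\end{thm}

The single level constant in \eqref{old} is thus replaced by one constant for each intersection hypothesis. On a grid, the minimization of $F_{u,\lambda}$ is a closure problem in a directed graph, which is solved by one minimum cut \cite{Picard}.

\subsection{Optimal conditional error function for a single hypothesis}

For $m=1$ the lower sets are intervals, and the construction becomes explicit. Write $|\cdot|$ for length, and put $\underline t(u)=\alpha_1+|\{\lo>u\}|$ and $\overline t(u)=\alpha_1+|\{\up>u\}|$.

\begin{cor}\label{single}
Let $m=1$, let $\lo$ and $\up$ be non-increasing with $\alpha<\lev(\up)$, and assume (A1) and (A2). Let $t_\lambda(u)$ maximize
\[
\int_{\alpha_1}^t\{g(u,p)Q(p)-\lambda\}\,dp\qquad\text{over}\quad\underline t(u)\le t\le\overline t(u),
\]
and put $A_\lambda(p)=\sup\{u\in\mathbb Q\,\cap\,]0,1[\;:\,t_\lambda(u)\ge p\}$. Then $\lev(A_\lambda)=\alpha$ for some $\lambda\ge0$. For every such $\lambda$, the non-increasing function $A_\lambda$ is a.e.\ equal to the optimal CEF.
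\end{cor}

If a non-increasing CEF is wanted under bounds that are not monotone, the bounds can be replaced by their envelopes $\sup_{x\ge p}\lo(x)$ and $\inf_{x\le p}\up(x)$.

Corollary~\ref{single} settles the question on $cp(p)$ raised in \cite{BVDS} whenever (A2) holds. Apart from the bounds and the calibration, its formula is that of generalized ironing \cite{NS,Toikka}. For a constant $cp\le\Phi(2)$ and no further bounds, $t_\lambda(u)$ maximizes $W(t)-\lambda t/g(u)$. It is therefore a point where $\tilde Q$ crosses $\lambda/g(u)$, and we recover \eqref{old} with no condition on the intervals of increase of $Q$.

\section{Examples and comparisons}\label{sec:ex}

\subsection{Selection of the better of two treatments}

Let $m=2$, $p_*=\min(p_1,p_2)$ and $0\le\alpha_1<\alpha_0<1$. We take $E_i=\{p_i\le\alpha_1\}$ and $S_1=\{\alpha_1<p_1\le\alpha_0,\ p_1<p_2\}$, and $S_2$ is the mirror image of $S_1$. Let $cp\le\Phi(2)$ be constant, with no further bounds. We assume that $P_{\{1,2\}}$ has uniform margins and a positive symmetric density $f$, and that $Q=\rho f$ for a symmetric non-increasing function $\rho$ on $]0,1]^2$.

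These assumptions hold for balanced $Z$-tests against a common control, if $\tilde\delta$ is fixed and we optimize under a common mean $\theta>0$ of the scores $z_i=\Phi^{-1}(1-p_i)$. In that case $\rho$ is proportional to $\exp\{2\theta(z_1+z_2)/3\}$.

\begin{thm}\label{two}
Assume (A1). The function $\Gamma$ has a maximizer with $\lambda_{\{1\}}=\lambda_{\{2\}}=:\mu$ and $\lambda_{\{1,2\}}=:\kappa$. For $u<cp$, let $t(u)$ be the largest maximizer in $[\alpha_1,\alpha_0]$ of
\begin{equation}\label{twoobj}
\int_{\alpha_1<p_*\le t}\{g(u)\rho(p)-\kappa\}_+\,f(p)\,dp-2\mu t ,
\end{equation}
and put $A_*(x)=\sup\{u<cp:t(u)\ge x\}$. Then the optimal CEF is a.e.\ equal to
\begin{equation}\label{twoform}
\min\bigl[A_*(p_*),\ \psi\{\kappa/\rho(p)\}\bigr].
\end{equation}
Suppose in addition that $\rho(p_1,p_2)\to0$ as $p_2\to1$ for each $p_1$, and that $\alpha<P_{\{1,2\}}(E_1\cup E_2)+cp\,P_{\{1,2\}}(S)$. Then every CEF that satisfies (C1) and (C2) and depends only on $p_*$ has a strictly larger expected sample size.
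\end{thm}

The condition on $\rho$ holds in the normal model, and the condition on $\alpha$ says that the level is too small to allow $n_2=0$ throughout. In that model \eqref{twoform} is the smaller of a function of the best score and a function of the pooled score $z_1+z_2$. A similar combination of marginal thresholds and a joint score occurs in the single-stage tests of \cite{HKR}. The Dunnett p-value is a function of $p_*$, so applying \eqref{old} to it is strictly suboptimal here.

\subsection{Comparison with monotonising the function $Q$}

We give two simple examples with $m=1$ in which Corollary~\ref{single} cannot be replaced by a formula based on $\tilde Q$.

First let $(cp,Q)=(0.9,\varepsilon)$ on the left half of $S$ and $(cp,Q)=(0.8,1)$ on the right half, with $0<\varepsilon<1$ and $\alpha=\lev(0.8)$. The constant CEF $0.8$ has $N=O(\varepsilon)$. Now insert $cp(p)$ into \eqref{old}. Since $\tilde Q$ is constant, the calibrated function does not depend on $\varepsilon$, and it is below $0.8$ on the right half. Its expected second stage sample size therefore exceeds the optimal one by a factor that is unbounded as $\varepsilon\to0$.

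Next let $cp=0.8$, $\lo=0$ and $\alpha=\lev(0.07)$. On the three thirds of $S$ let $Q=(2,1,3)$ and $\up=(0.5,0.5,0.01)$. Then $\tilde Q\equiv2$, and truncating \eqref{old} at $\up$ and recalibrating gives $(0.1,0.1,0.01)$. Passing to $(0.1+\varepsilon,0.1-\varepsilon,0.01)$ keeps all constraints and changes $N$ by $-\varepsilon g(0.1)|S|/3+o(\varepsilon)$. So the truncation rule in \cite[Theorem~A.2]{BVDS} need not be optimal when the bounds are not constant.

\section{Optimization under a high conditional power}\label{sec:high}

We now drop (A2), keep (A1) and impose no further bounds. For $m=1$ we assume that $cp$ is non-increasing and left-continuous, and that $\alpha_1<\alpha<\lev(cp)$. An optimal $A$ then equals $\min(A_{\{1\}},cp)$ a.e., with $A_{\{1\}}$ from Theorem~\ref{closed}, because this function is valid and at least as large as $A$. We may thus take $A$ to be non-increasing and left-continuous, and we always do so. Moreover $\lev(A)=\alpha$, since otherwise $(1-\varepsilon)A+\varepsilon\,cp$ would be better.

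\subsection{Values in the concave zone}

An optimal CEF can enter the concave zone, but only with few values. The underlying exchange argument is familiar from allocation problems with increasing returns \cite{Ginsberg}.

\begin{thm}\label{few}
Let $A$ be optimal and $C=\{p\in S:A(p)\in Z(p)\}$.
\begin{enumerate}
\item[(a)] If $cp$ is constant, then $A$ takes at most $2^m-1$ values on $C$, apart from a null set.
\item[(b)] Let $m=1$. Suppose that $K$ points split $S$ into intervals $]b,b']$, on each of which $cp\le\Phi(2)$, or $cp$ is constant, or $Q$ is non-increasing. Then $A$ takes at most $K+1$ values on $C$. For every $K$ there are such designs in which it takes at least $K$ values on $C$.
\end{enumerate}
\end{thm}

Part (b) reduces the non-convex problem to a search over at most $3K+4$ real parameters. These are the $K+1$ values, the end points of the intervals on which $A$ takes them, and the point $s$ where $A$ passes $\Phi(1)$. To see this, set both bounds equal to $A$ on these intervals. At the other points with $cp(p)>\Phi(2)$, use the bounds $[u_2(p),cp(p)]$ if $p\le s$ and $[0,u_1(p)]$ if $p>s$. The envelopes of these bounds satisfy (A2), and $A$ is optimal under them. Hence $A$ is given by Corollary~\ref{single}, unless it equals one of the envelopes a.e. Here (A1) is verified with the function $\max\{\lo,\min(A,\varepsilon)\}$.

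\subsection{Optimal conditional error function for a constant conditional power}

Let $m=1$ and let $cp>\Phi(2)$ be constant. For $x\ge0$, let $\psi_l(x)$ and $\psi_u(x)$ minimize $\nu(u)+xu$ over $]0,u_1]$ and $[u_2,cp]$, respectively. Both functions are continuous and non-increasing. The upper minimum minus the lower minimum is negative at $x=0$ and has derivative $\psi_u-\psi_l\ge u_2-u_1$. It therefore has a single zero $x^*$, and
\[
\psi=\psi_u\ \text{ on }[0,x^*],\qquad\psi=\psi_l\ \text{ on }]x^*,\infty[\,.
\]
A global minimizer solves $g(u)=x$, and it cannot be one of the strict local extrema $u_1,u_2$ of $g$. So $\psi$ is strictly decreasing, and at $x^*$ it jumps from $v_u=\psi_u(x^*)>u_2$ to $v_l=\psi_l(x^*)<u_1$.

Call a maximal interval of constancy of $\tilde Q$, with end points $d_l<d_u$, a \emph{flat piece}. If $q$ is the value of $\tilde Q$ there, put $A^+=\psi(x^*q/\tilde Q)$. This function equals $v_u$ on the flat piece. Let $A^-$ be obtained from it by replacing this value with $v_l$. The \emph{gap} of the flat piece is the interval
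\[
[\lev(A^-),\lev(A^+)[\,,\qquad\text{of length }(v_u-v_l)(d_u-d_l).
\]

\begin{thm}\label{gap}
Let $m=1$ and let $cp>\Phi(2)$ be constant.
\begin{enumerate}
\item[(a)] The constant $\lambda$ in \eqref{old} exists if and only if $\alpha$ lies in no gap, and then \eqref{old} is optimal. If $\alpha$ is the left end point of a gap, then $A^-$ is optimal.
\item[(b)] If $\alpha$ lies in the interior of the gap of a flat piece with end points $d_l<d_u$, then every optimal CEF is a.e.\ of the form
\begin{equation}\label{three}
A(p)=\begin{cases}
\psi_u\{\lambda/\tilde Q_{]\alpha_1,s]}(p)\}&\text{for }\alpha_1<p\le s,\\
v&\text{for }s<p\le t,\\
\psi_l\{\lambda/\tilde Q_{]t,\alpha_0]}(p)\}&\text{for }t<p\le\alpha_0,
\end{cases}
\end{equation}
with $d_l\le s\le t\le d_u$ and $\lambda\ge0$. If $s<t$, then $v$ is the unique solution in $Z$ of
\[
g(v)\{W(t)-W(s)\}=\lambda(t-s).
\]
\item[(c)] For every $cp>\Phi(2)$ there are $Q$ and $\alpha$ for which an optimal CEF has $d_l<s<t<d_u$.
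\end{enumerate}
\end{thm}

Every function \eqref{three} with $\lev(A)=\alpha$ is valid. The optimum is therefore found by minimizing $N$ over $(s,t,\lambda)$ under this one equation, however irregular $Q$ is. The monotonisation has to be redone inside one flat piece only, since $W$ touches its majorant at $d_l$ and $d_u$. If $s<t$, then $A$ does not minimize $N+\lambda'\lev$ over the non-increasing functions for any $\lambda'$, because this expression is strictly concave in $v$.

As a numerical illustration, let $cp=0.99$ and $\alpha=\lev(0.8)$, and let $Q$ be increasing with $\sup Q\le1.1\inf Q$. Then $\tilde Q$ is constant, so the only function of $\tilde Q$ that exhausts the level is the constant $0.8$. We have $\nu(0.8)-\nu(0.98)\approx2.13$ and $\nu(0.62)-\nu(0.8)\approx1.88$. Since $2.13>1.1\cdot1.88$, the CEF with values $0.98$ and $0.62$ on the two halves of $S$ is strictly better.

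\section{Summary and discussion}\label{sec:disc}

We have extended the optimality theorem of \cite{BVDS} from one hypothesis with a constant conditional power to designs with hypothesis selection, a conditional power function and general bounds. Under (A2) the optimum is unique, and each of its level sets solves a single-stage testing problem. For one hypothesis, a constant conditional power and no further bounds, Corollary~\ref{single} and Theorem~\ref{gap} together cover every $cp$, every $Q$ and every level $\alpha_1<\alpha<\lev(cp)$. A gap requires $\alpha-\alpha_1\ge v_l(d_u-\alpha_1)$, so it arises only in designs that use large conditional errors on a flat piece.

Several questions remain. We have taken the selection and stopping rules as given, and jointly selected hypotheses are tested hierarchically at a common level. Splitting the level among them leads to a different problem. Definition~\ref{valid} asks for more than error control within one parametric model, and designs tailored to such a model may need fewer patients. Without (A2), we have a finite-dimensional description only for one hypothesis under the condition of Theorem~\ref{few}(b). Finally, Theorem~\ref{two} proves a strict saving but does not quantify it, which calls for a numerical study.

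\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{thm}{0}

\begin{proof}[Proof of Theorem \ref{closed}]
For a closed test of level $\alpha$ and a distribution that is conservative for $J$, we have $\mathbb E\,e_J(p)\le\mathbb E\,A_J(p_J)\le\int A_J\,dP_J\le\alpha$.

Conversely, let $A$ be valid and fix $J$. For $x\in\,]0,1]^J$, let $]x_n^-,x_n^+]$ be the dyadic cube of side $2^{-n}$ that contains $x$. Every non-increasing $h:[0,1]^J\to[0,1]$ satisfies
\begin{equation}\label{grid}
\int\{h(x_n^-)-h(x_n^+)\}\,dx\le|J|\,2^{-n}.
\end{equation}
Indeed, the cubes lie on at most $|J|\,2^{n(|J|-1)}$ diagonals, and along each diagonal the differences telescope to at most $1$.

Take $h(x)=\sup\{e_J(p):p_J\ge x\}$, which we evaluate only at grid points. For each cube choose a point $p$ with $p_J\ge x_n^+$ and $e_J(p)\ge h(x_n^+)-\varepsilon$, and give it the $P_J$-mass of the cube. The resulting distribution is conservative for $J$. Letting $\varepsilon\to0$ gives $\int h(x_n^+)\,dP_J(x)\le\alpha$.

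As $n$ grows, $h(x_n^-)$ decreases to a non-increasing Borel function $A_J\ge h$, while $h(x_n^+)$ increases. By \eqref{grid} the two limits agree Lebesgue-a.e., and hence $P_J$-a.e. Thus $A_J$ satisfies \eqref{levels}, and $A_J(p_J)\ge h(p_J)\ge e_J(p)$.
\end{proof}

The proof of Theorem~\ref{main} rests on the next lemma, whose first part is the Hahn decomposition for $\sigma$-lattices \cite{Joh,BJ}. Let $\Omega$ be the disjoint union of $S$ and the cubes $]0,1]^J$. Let $\pi$ be the finite measure on $\Omega$ that equals Lebesgue measure on $S$ and $P_J$ on the cube of $J$. We regard a $u$-test as a subset of $\Omega$, and a family $(A,(A_J))$ as one function $G:\Omega\to[0,1]$. Then $G$ is a closed test with (C1) if and only if $\{G>u\}$ is a $u$-test for every $0<u<1$. We fix $\lambda$ and write $F_u=F_{u,\lambda}$.

\begin{lem}\label{lattice}
(i) The cost $F_u$ has a minimizer, and the minimizers are closed under countable unions and intersections.

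(ii) Assume (A2), let $v<u$, and let $T$ and $T'$ minimize $F_u$ and $F_v$, with sets $B$ and $B'$. Then $B\setminus B'$ is a null set, and $T\cup T'$ minimizes $F_v$.
\end{lem}

\begin{proof}
(i) The $u$-tests are closed under countable unions and intersections, and $B=\{\up>u\}$ together with the full cubes is one of them. Up to a constant, $F_u$ is a finite signed measure. So it is continuous along monotone sequences, and
\[
F_u(T\cup T')+F_u(T\cap T')=F_u(T)+F_u(T').
\]
The excess of a union or intersection over $\inf F_u$ is therefore at most the sum of the individual excesses. This proves the closure property. If $T_n$ has excess at most $2^{-n}$, then $\bigcup_{n\ge j}T_n$ has excess at most $2^{1-j}$, and $\bigcap_j\bigcup_{n\ge j}T_n$ is a minimizer.

(ii) The set $T\cup T'$ is a $v$-test, the set $T\cap T'$ is a $u$-test, and
\[
F_v(T\cup T')+F_u(T\cap T')=F_v(T')+F_u(T)-\int_{B\setminus B'}\{g(v,p)-g(u,p)\}\,Q(p)\,dp .
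\]
On $B\setminus B'$ we have $\lo\le v<u<\up$, so the integrand is positive a.e.\ by (A2). Both claims follow from the minimality of $T$ and $T'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem~\ref{closed} we may minimize over closed tests with (C1) and \eqref{levels}.

\emph{Existence.} Let $G^n=(A^n,(A^n_J))$ be a minimizing sequence. Apply \eqref{grid} to $A_J^n$, extended by $1$ to the lower faces of the cube. This shows that these functions form a totally bounded set in $L^1$. Along a subsequence, all $A_J^n$ therefore converge a.e. Let $G$ be the pointwise upper limit along this subsequence. It is a closed test with (C1), and it satisfies \eqref{levels} by dominated convergence. Since $\nu$ is continuous and decreasing in $u$, we have $\nu\{A(p),p\}=\liminf\nu\{A^n(p),p\}$. By Fatou's lemma, $A$ is optimal.

\emph{The Lagrangian.} Assume (A2) from now on. For a closed test $G$ with (C1), put
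\[
L_\lambda(G)=N(A)+\sum_J\lambda_J\int A_J\,dP_J .
\]
We have $\nu\{A(p),p\}=\nu\{\up(p),p\}+\int_{A(p)}^{\up(p)}g(u,p)\,du$, and $N(\up)<\infty$ by (A1). Tonelli's theorem gives
\begin{equation}\label{layers}
L_\lambda(G)=N(\up)+\int_0^1F_u(\{G>u\})\,du .
\end{equation}
By Lemma~\ref{lattice}(i), $F_u$ has a minimizer $M_u$ of largest $\pi$-measure, and $M_u$ contains every other minimizer up to a null set. By part (ii), $M_u\subseteq M_v$ up to a null set for $v<u$.

Let $G_\lambda(\omega)$ be the supremum of the rational $u$ with $\omega\in M_u$. Then $\{G_\lambda>v\}$ is the union of the $M_u$ with rational $u>v$, which is a $v$-test. So $G_\lambda$ is a closed test with (C1). This union differs from $M_v$ by a null set whenever the monotone function $u\mapsto\pi(M_u)$ is continuous at $v$, hence for all but countably many $v$. By \eqref{layers}, $G_\lambda$ minimizes $L_\lambda$, and
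\begin{equation}\label{dual}
\min_GL_\lambda(G)-\alpha\sum_J\lambda_J=N(\up)+\Gamma(\lambda).
\end{equation}
This value is finite by (A1). It is concave in $\lambda$, being a minimum of affine functions.

For $v<u$, Lemma~\ref{lattice} gives $M_u\cap S\subseteq B_{v,\lambda}\subseteq M_v\cap S$ up to null sets. So the CEF of $G_\lambda$ equals the function $A_\lambda$ in \eqref{Alam} a.e. The closed tests with (C1) form a convex set, and $\nu(\cdot,p)$ is strictly convex between the bounds. Hence the CEF of every minimizer of $L_\lambda$ equals $A_\lambda$ a.e.

\emph{Calibration.} We use Lagrange duality in the following form \cite[Section~8.6, Theorem~1]{Luen}. Suppose that a real convex function on a convex set has a finite infimum under finitely many convex inequality constraints, and that some point satisfies all constraints strictly. Then the dual function attains its maximum over the non-negative multipliers, and this maximum equals the infimum.

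We apply this to the closed tests with (C1) and $N<\infty$, under the constraints \eqref{levels}. A strictly feasible point exists by (A1) and Theorem~\ref{closed}, and the dual function is \eqref{dual}. For a maximizer $\lambda$ of $\Gamma$ and an optimal closed test $G$ we obtain
\begin{equation}\label{slack}
N(A)=\min L_\lambda-\alpha\sum_J\lambda_J\le N(A)+\sum_J\lambda_J\Bigl(\int A_J\,dP_J-\alpha\Bigr)\le N(A).
\end{equation}
Thus $G$ minimizes $L_\lambda$, and $A=A_\lambda$ a.e.
\end{proof}

\begin{proof}[Proof of Corollary \ref{single}]
In a $u$-test, $R_{\{1\}}$ is an interval with a right end point $t\ge\underline t(u)$. Given this interval, the best $B$ is its intersection with $\{\up>u\}$, and nothing is gained by taking $t>\overline t(u)$. For $t\le\overline t(u)$ the cost is a constant minus the integral in the corollary. So the function $A_\lambda$ of the corollary agrees a.e.\ with \eqref{Alam}. Truncating it at the bounds changes it only on a null set and keeps it non-increasing.

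If $\lambda$ maximizes $\Gamma$, then $A_\lambda$ is optimal. It has $\lev(A_\lambda)=\alpha$, since otherwise $(1-\varepsilon)A_\lambda+\varepsilon\up$ would be better. Now let $\lambda$ be any constant with $\lev(A_\lambda)=\alpha$. Then $A_\lambda$ is valid, and every $A$ with (C1) and (C2) satisfies
\[
N(A)+\lambda\alpha\ge L_\lambda(G_\lambda)\ge N(A_\lambda)+\lambda\lev(A_\lambda).
\]
Hence $A_\lambda$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
The function $\Gamma$ is concave and symmetric in $\lambda_{\{1\}}$ and $\lambda_{\{2\}}$, so it has a symmetric maximizer. Fix $u<cp$. By Lemma~\ref{lattice}(i), the intersection of a minimizer of $F_u$ with its mirror image is again a minimizer. We may thus assume that $R_{\{1\}}=R_{\{2\}}$ is an interval with right end point $t\in[\alpha_1,\alpha_0]$. Then $B\subseteq\{\alpha_1<p_*\le t\}$ and $R_{\{1,2\}}\supseteq E_1\cup E_2\cup B$. So $F_u$ is at least
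\[
\kappa P_{\{1,2\}}(E_1\cup E_2)+g(u)\int_SQ(p)\,dp
\]
minus \eqref{twoobj}. Equality holds for
\[
R_{\{i\}}=\,]0,t],\qquad R_{\{1,2\}}=E_1\cup E_2\cup\{p_*\le t,\ g(u)\rho>\kappa\},\qquad B=S\cap R_{\{1,2\}},
\]
and this is a $u$-test because $\rho$ is non-increasing. Hence we can take $B_{u,\lambda}=S\cap\{p_*\le t(u),\ g(u)\rho>\kappa\}$. The integrand in \eqref{twoobj} is non-increasing in $u$, and therefore so is $t(u)$. Now \eqref{Alam} gives \eqref{twoform}.

For the last claim we first show that $\kappa>0$. Suppose that $\kappa=0$, so that the optimum is $A_*(p_*)$ a.e. Then $\mu>0$, since otherwise $A_*=cp$, which the condition on $\alpha$ excludes. Extend $A_*$ by $1$ on $]0,\alpha_1]$ and by $0$ on $]\alpha_0,1]$. We have $A_*(p_*)\ge A_*(p_1)$. The inequality is strict a.e.\ on $\{p_2\le\alpha_0<p_1\}$, because the optimum is positive a.e. Consequently
\[
\int_0^1A_*(x)\,dx<\int A_*(p_*)\,dP_{\{1,2\}}\le\alpha .
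\]
So $A_{\{1\}}=A_{\{2\}}=A_*$ and $A_{\{1,2\}}=A_*(p_*)$ give an optimal closed test in which the last inequality of \eqref{slack} is strict. This is a contradiction.

Since $\kappa>0$, the function \eqref{twoform} tends to $0$ as $p_2\to1$ for fixed $p_1$. It is also positive a.e. By Fubini's theorem it is not a.e.\ equal to a function of $p_*$, and the strict inequality in Theorem~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{few}]
(a) Otherwise there are $2^m$ tent functions $\eta_j$ with disjoint compact supports in $Z$, such that each $\eta_j(A)$ is non-zero on a set of positive measure. Choose a closed test of level $\alpha$ for $A$. Some non-trivial linear combination $\eta$ of the $\eta_j$ solves the $2^m-1$ equations $\int\eta(A_J)\,dP_J=0$. For small $\varepsilon$, the maps $u\mapsto u\pm\varepsilon\eta(u)$ are increasing and fix all points outside $Z$. Applying either map to $A$ and all $A_J$ gives a closed test of level $\alpha$ with (C1). By strict concavity on $Z$, one of the two has a smaller $N$, a contradiction.

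(b) Let $V$ be the set of values of $A$ at those splitting points where $A$ is continuous. It has at most $K$ elements, so it suffices to show that $A(C)\setminus V$ has at most one element.

Let $p\in C$ with $A(p)\notin V$, and let $D=\,]b,b']$ be the piece that contains $p$. Then $A(b'+)<A(p)<A(b)$, because either equality would put $A(p)$ into $V$. Here conditions at $b=\alpha_1$ or $b'=\alpha_0$ are omitted. By left-continuity there are an interval $U\subseteq D$ ending at $p$ and an $\varepsilon>0$ such that, for all $x\in U$, the interval $[A(x)-\varepsilon,A(x)+\varepsilon]$ lies in $Z(x)$ and between $A(b'+)$ and $A(b)$.

Suppose that $Q$ is non-increasing on $D$. Let $h$ equal $1$ and $-1$ on the two halves of $U$, and $0$ elsewhere. By strict concavity, one of the functions $A\pm\varepsilon h$, say $A'$, has $N(A')<N(A)$. Replace $A'$ on $D$ by its non-increasing rearrangement. This restores monotonicity on $S$ and keeps the level. It keeps the bound $cp$, as $cp$ is non-increasing. It does not increase $N$, because
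\[
\int_D\nu\{A'(x),x\}Q(x)\,dx=\int_0^1\int_{D\cap\{A'\le u\}}g(u,x)_+\,Q(x)\,dx\,du ,
\]
and $g(u,x)_+Q(x)$ is non-increasing in $x\in D$. This contradicts optimality. Since $cp(p)>\Phi(2)$, the only remaining possibility is that $cp$ is constant on $D$.

Now suppose that two such points $p,p'$, in pieces $D,D'$, have different values. Choose tent functions $\eta,\eta'$ centred at $A(p),A(p')$, with disjoint compact supports in $Z(p)\setminus V$ and $Z(p')\setminus V$. By left-continuity they can be scaled so that $\int_D\eta(A)=\int_{D'}\eta'(A)=1$. Put $h=\eta(A)\mathbf 1_D-\eta'(A)\mathbf 1_{D'}$. For small $\varepsilon$, the functions $A\pm\varepsilon h$ are non-increasing within each piece. They are also non-increasing across each splitting point, because there either $A$ jumps or $h$ vanishes nearby. They keep the level and (C1), and by strict concavity one of them has a smaller $N$. This contradiction proves the upper bound.

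For the lower bound, split $S$ into equal pieces $D_0,\dots,D_K$, and let $k=k_j:=3+K-j$ on $D_j$. For $1\le j\le K$ let $U_j$ be the right half of $D_{j-1}$. Put $(Q,A^0)=(\varepsilon,\Phi(k_j))$ on $U_j$ and $(Q,A^0)=(1,cp)$ elsewhere, and let $\alpha=\lev(A^0)$. The function $A^0$ is non-increasing, and $N(A^0)=O(\varepsilon)$. As $\varepsilon\to0$, the optimal CEFs $A^\varepsilon$ therefore tend to $A^0$ in measure outside the $U_j$. Monotonicity gives $\liminf_{\varepsilon\to0}\inf_{U_j}A^\varepsilon\ge\Phi(k_j)$, and the level condition then gives $A^\varepsilon\to A^0$ in measure on $S$. Since $k_j(k_{j-1}-k_j)>1$, the value $\Phi(k_j)$ lies in the concave zone on $U_j$. So $A^\varepsilon$ takes at least $K$ values on $C$ for small $\varepsilon$.
\end{proof}

For Theorem~\ref{gap} we need a standard property of the concave majorant; compare \cite{Myerson} and \cite[Lemma~A.1]{BVDS}.

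\begin{lem}\label{iron}
If $\eta\ge0$ is non-decreasing on an interval $D\subseteq S$, then $\int_D\eta\,Q\ge\int_D\eta\,\tilde Q_D$. Equality holds if $\eta$ is a function of $\tilde Q_D$.
\end{lem}

\begin{proof}
Let $\tilde W$ be the majorant, which equals $W$ at both ends of $D$. The set $\{\eta>y\}$ is an interval from some point $x$ to the right end of $D$. The integral of $Q-\tilde Q_D$ over it is $\tilde W(x)-W(x)\ge0$. If this number is positive, then $x$ is an interior point and $\tilde W$ is affine near $x$. That is impossible if $\eta$ is a function of $\tilde Q_D$. Integration over $y$ gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
(a) By Lemma~\ref{iron} with $\eta=\nu(A)$, a non-increasing CEF that is a function of $\tilde Q$ and minimizes $\nu(u)\tilde Q(p)+\lambda u$ pointwise also minimizes $N+\lambda\lev$ over all non-increasing CEFs with (C1). This applies to $\psi(\lambda/\tilde Q)$, and to $A^-$ and $A^+$ with $\lambda=x^*q$. Each of these functions is thus optimal at its own level.

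The map $\lambda\mapsto\lev\{\psi(\lambda/\tilde Q)\}$ decreases strictly from $\lev(cp)$ to $\alpha_1$. By dominated convergence it is left-continuous, and it jumps exactly when $\{\tilde Q=\lambda/x^*\}$ has positive length. The jump then goes from $\lev(A^+)$ to $\lev(A^-)$. So the omitted levels are exactly the gaps.

(b) Let $A$ be optimal. By Theorem~\ref{few}(b) with $K=0$, there are $s\le t$ such that $A\ge u_2$ on $]\alpha_1,s]$, $A$ is a constant $v\in Z$ on $]s,t]$, and $A\le u_1$ on $]t,\alpha_0]$. For $s<x<t$ we can raise $A$ slightly on $]s,x]$ and lower it on $]x,t]$, keeping monotonicity and the level. The first order change of $N$ must be non-negative, so
\begin{equation}\label{means}
\frac{W(x)-W(s)}{x-s}\le\frac{W(t)-W(x)}{t-x}.
\end{equation}

\emph{The form of $A$.} Let $O=S\,\setminus\,]s,t]$. Let $\mathcal A$ be the convex set of non-increasing functions on $O$ with values in $[u_2,cp]$ up to $s$ and in $[0,u_1]$ after $t$. Put $L^O_\lambda(A')=\int_O\{\nu(A')Q+\lambda A'\}$. By Lemma~\ref{iron} on the two parts of $O$, the function $A^{(\lambda)}$ given by the first and third lines of \eqref{three} minimizes $L^O_\lambda$ over $\mathcal A$. By strict convexity the minimizer is unique a.e.

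If $s<t$, put $\lambda=g(v)\{W(t)-W(s)\}/(t-s)$. Replace $A$ on $O$ by $A+\varepsilon(A^{(\lambda)}-A)$, and replace $v$ by $v-\varepsilon\int_O(A^{(\lambda)}-A)/(t-s)$. For small $\varepsilon>0$ this keeps all constraints. By convexity on $O$, the change of $N$ is at most
\[
\varepsilon\{L^O_\lambda(A^{(\lambda)})-L^O_\lambda(A)\}+o(\varepsilon).
\]
Hence $A$ minimizes $L^O_\lambda$ too, and $A=A^{(\lambda)}$ a.e.\ on $O$. The solution $v$ is unique because $g$ is strictly increasing on $Z$.

If $s=t$, then $\lev(A^{(\lambda)})$ is continuous in $\lambda$. It equals the largest level in $\mathcal A$ at $\lambda=0$ and tends to the smallest as $\lambda\to\infty$. If $\alpha$ exceeds the smallest level, then some $A^{(\lambda)}$ has level $\alpha$, and $A=A^{(\lambda)}$ a.e.\ by uniqueness. Otherwise $s=\alpha_0$ and $A\equiv u_2$, because $A>0$ a.e. The argument for \eqref{means} then applies to all of $S$ and shows that $W$ lies below its chord. So $\tilde Q$ is constant, and $A=A^{(\lambda)}$ for large $\lambda$.

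\emph{The position of $s$ and $t$.} Let $x\in\{d_l,d_u\}$. Then $W$ touches its majorant at $x$, and the majorant is not affine on any interval around $x$. If $s<x<t$, the left side of \eqref{means} would therefore be strictly larger than the right side. So neither $d_l$ nor $d_u$ lies in $]s,t[$. It remains to exclude the case $s\ge d_u$, $t>d_u$ and the case $t\le d_l$, $s<d_l$.

Let $L=N+x^*q\lev$, which $A^-$ and $A^+$ minimize by the proof of (a). In the first case put $A'=\min(A,A^+)$. From
\[
L(A')+L\{\max(A,A^+)\}=L(A)+L(A^+)
\]
we get $L(A')\le L(A)$. Since $A>u_1\ge A^+$ on $]d_u,t]$, we have $\lev(A')<\alpha<\lev(A^+)$. So a proper convex combination $A''$ of $A'$ and $A^+$ has level $\alpha$. Both $A'$ and $A^+$ lie in $[u_2,cp]$ before $d_u$ and in $[0,u_1]$ after $d_u$, and $\nu$ is strictly convex on these two intervals. Therefore
\[
L(A'')<\max\{L(A'),L(A^+)\}\le L(A).
\]
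This means $N(A'')<N(A)$, a contradiction. In the second case put $A'=\max(A,A^-)$. Since $A<u_2\le A^-$ on $]s,d_l[$, we have $\lev(A^-)<\alpha<\lev(A')$, and the same argument applies with $A^-$ and $d_l$ in place of $A^+$ and $d_u$.

(c) Let $H(u)=\nu(u)+x^*u$, whose minimizers are $v_l$ and $v_u$. Since $g(u_1)<x^*<g(u_2)$, there is a $v_0\in Z$ with $H'(v_0)=0$. Put $\alpha=\lev(v_0)$. Split $S$ into intervals $D_1,D_2,D_3$ with relative lengths $(w_1,w_2,w_3)=(\varepsilon,1-2\varepsilon,\varepsilon)$, and consider the problem
\begin{equation}\label{finite}
\text{minimize }\sum_iw_i\nu(y_i)\quad\text{subject to}\quad cp\ge y_1\ge y_2\ge y_3\ge0,\quad\sum_iw_iy_i=v_0 .
\end{equation}
The constraints imply $y_1\ge v_0\ge y_3$ and $y_2=v_0+O(\varepsilon)$. Up to a constant, the objective is thus $\varepsilon\{H(y_1)+H(y_3)\}+O(\varepsilon^2)$, uniformly on the feasible set. The choice $y_1=v_u$, $y_3=v_l$ is feasible for small $\varepsilon$, so the solutions tend to $(v_u,v_0,v_l)$ as $\varepsilon\to0$. Fix $\varepsilon$ so that every solution has $y_1>u_2>y_2>u_1>y_3$.

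Let $Q_n$ be positive and increasing with mean $1$ on each $D_i$, with its mass concentrating at the right end of $D_i$ as $n\to\infty$. Then $\tilde Q_n\equiv1$, so $S$ is a single flat piece, and $\alpha$ lies in the interior of its gap. By Helly's theorem, the optimal CEFs $A_n$ converge pointwise along a subsequence to a non-increasing $A$ with $\lev(A)=\alpha$. Let $y_i$ be the mean of $A$ on $D_i$, and let $y_i'\le y_i$ be the left limit of $A$ at the right end of $D_i$. Write $N_n$ for $N$ with the weight $Q_n$. Monotonicity of the $A_n$ gives
\[
\liminf_n N_n(A_n)/|S|\ge\sum_iw_i\nu(y_i')\ge\sum_iw_i\nu(y_i).
\]
On the other hand, comparison with step functions shows that $N_n(A_n)/|S|$ is at most the minimum in \eqref{finite}. Hence $(y_i)$ solves \eqref{finite} and $y_i'=y_i$, so that $A=y_i$ in the interior of $D_i$. For large $n$ in the subsequence, $A_n$ therefore takes values above $u_2$, in $Z$ and below $u_1$ at interior points of $S$. This means $d_l<s<t<d_u$.
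\end{proof}

\end{document}
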